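# A SHARP DETECTABILITY CONDITION FOR INFINITE HORIZON CONTROL OF SEMILINEAR PARABOLIC EQUATIONS WITH LOCAL OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite horizon control of a semilinear parabolic Neumann problem in dimension at most three. The nonlinearity $f(x,t,y)$ satisfies $\partial_yf\ge-\Lambda_f$, and the cost sees the state only on a set $\omega_s$ of positive measure. Let $\Lambda^*$ be the least mean of the principal eigenvalues of two disjoint parts of the unobserved region. We prove, for bounded measurable diffusion coefficients, that a finite cost forces the whole state to be square integrable if $\Lambda_f<\Lambda^*$. This constant is optimal for the Laplacian in dimensions two and three, when the domain and $\omega_s$ are smooth, $\omega_s$ is interior, and its complement is connected. In that setting, for every $\Lambda_f>\Lambda^*$ some nonlinearity admits a solution that grows exponentially while decaying exponentially on $\omega_s$. Consequences are drawn for the existence of optimal controls and for finite horizon approximations.

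**AMS subject classifications.** 35B40, 35K58, 49J20, 93B07

**Key words.** Semilinear parabolic equations, infinite horizon, detectability, optimal partitions, sub- and supersolutions

## 1. Introduction.

If the cost of an infinite horizon control problem sees the state only on part of the domain, something must prevent the state from growing elsewhere. We determine how weak such a hypothesis can be for the problems studied by Casas and Kunisch in [4]. The problem is formulated first, and related work is discussed afterwards. The state equation is

$$
\begin{cases}\partial_ty+Ay+f(x,t,y)=g+u\chi_\omega&\text{in }Q=\Omega\times(0,\infty),\\ \partial_{n_A}y=0\ \text{ on }\Gamma\times(0,\infty),\quad y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded domain with Lipschitz boundary $\Gamma$, the set $\omega\subset\Omega$ has positive measure, and $y_0\in L^\infty(\Omega)$. We take $g\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$ with $p\ge2$ and $p>4/(4-n)$. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}(x)\partial_{x_i}y)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$, and $\mathcal A:H^1(\Omega)\to H^1(\Omega)^*$ is its variational realization.

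The Carathéodory function $f$ is of class $C^2$ in $y$. For some $\Lambda_f\ge0$ and almost all $(x,t)$ it satisfies

$$f(x,t,0)=0,\qquad \partial_yf(x,t,y)\ge-\Lambda_f\quad\forall y\in\mathbb R,\tag{1.2}$$

$$\forall M>0\ \exists C_{f,M}:\quad|\partial_y^jf(x,t,y)|\le C_{f,M}\quad\forall|y|\le M,\ j=1,2.\tag{1.3}$$

This is the class of nonlinearities admitted in [4]. For a set $\omega_s\subset\Omega$ of positive measure we put $Q_s=\omega_s\times(0,\infty)$ and $Q_\omega=\omega\times(0,\infty)$, and consider

$$\text{(P)}\qquad\min_{(y,u)\in\mathcal A_{ad}}J(y,u)=\frac12\|y-y_d\|^2_{L^2(Q_s)}+\frac\nu2\|u\|^2_{L^2(Q_\omega)},$$

where $\nu>0$ and $y_d\in L^2(Q_s)\cap L^p(0,\infty;L^2(\omega_s))$. The set $\mathcal A_{ad}$ consists of the pairs in $[W(0,\infty)\cap L^\infty(Q)]\times\mathcal U_{ad}$ that satisfy (1.1), and

$$\mathcal U_{ad}=\{u\in L^2(Q_\omega):u(t)\in K_{ad}\text{ for a.a. }t\},$$

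with $K_{ad}\subset L^2(\omega)$ closed, convex, bounded, and containing $0$.

In [4] it is assumed that there are $\mathcal K\in\mathcal L(L^2(\omega_s),L^2(\Omega))$ and $\sigma>0$ such that

$$\langle(\tfrac12\mathcal A-\Lambda_fI)v+\mathcal Kv_{|\omega_s},v\rangle\ge\sigma\|v\|^2_{L^2(\Omega)}\quad\forall v\in H^1(\Omega).\tag{1.4}$$

From (1.4) the authors deduce that every state of finite cost belongs to $W(0,\infty)\cap L^\infty(Q)$. We call this conclusion *detectability*. Their results on the solvability and the approximation of (P) rest on it.

Is a restriction on $\Lambda_f$ needed for detectability, and if so, what is the right one? For the Laplacian on a smooth domain and an open $\omega_s$ one might expect that none is needed, because every linear equation with a bounded potential is observable. This expectation is wrong. The answer is governed by

$$\Lambda^*=\inf\Big\{\frac{R(z^+)+R(z^-)}2:\ z\in H_s,\ z^+\ne0,\ z^-\ne0\Big\},\qquad R(v)=\frac{\langle\mathcal Av,v\rangle}{\|v\|^2_{L^2(\Omega)}},\tag{1.5}$$

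where $H_s=\{z\in H^1(\Omega):z=0\text{ a.e. in }\omega_s\}$, $z^\pm=\max\{\pm z,0\}$, and $\inf\emptyset=\infty$. This is the optimal partition problem for the sum of two principal eigenvalues; see [2, 5].

We prove that $\Lambda_f<\Lambda^*$ implies detectability under the standing assumptions alone (Theorem 2.3). For the converse we assume

**(H)** $n\in\{2,3\}$, $A=-\Delta$, $\omega_s$ is open with $\bar\omega_s\subset\Omega$, $\Gamma$ and $\partial\omega_s$ are of class $C^\infty$, and $\Omega\setminus\bar\omega_s$ is connected.

Under (H), for every $\Lambda>\Lambda^*$, detectability fails for a nonlinearity

$$f(x,t,y)=c(x,t)\,y\log^{3/2}(e+y^2)-\Lambda y$$

with $c$ bounded and nonnegative (Theorem 3.1). Under (H), no such example can have a smaller order of growth or be independent of $(x,t)$ (Theorem 2.4). We do not decide the case $\Lambda_f=\Lambda^*$, and we do not claim optimality outside (H).

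The partition appears for the following reason. A large state that is small on $\omega_s$ must change sign, so its positive and negative parts compete for the unobserved region. They can exchange places from time to time. Hence the mean of the two eigenvalues matters, rather than their maximum.

To compare with (1.4), let $\lambda_1\le\lambda_2$ be the first two min-max values of $R$ on $H_s$. Taking $v\in H_s$ in (1.4) gives $\Lambda_f<\lambda_1/2$. Since $z^+$ and $z^-$ are orthogonal, Ky Fan's inequality gives $\Lambda^*\ge(\lambda_1+\lambda_2)/2$. Thus the range of $\Lambda_f$ is at least doubled. The gain can be arbitrarily large: if $n\ge2$ and $\omega_s$ is a shrinking ball, then $\lambda_1\to0$, while $\lambda_2$ stays bounded away from zero by Poincaré's inequality. The stabilizability hypothesis of [4], which serves for the optimality conditions, is not needed here.

Problems with observation on all of $\Omega$ are treated in [3], and the role of the observation in the limit of large horizons is discussed in [16]. The growth $|y|\log^{3/2}|y|$ and the choice of the observation time in Theorem 2.4 come from the controllability theory of Fernández-Cara and Zuazua [9]. That nonnegative solutions are easier to observe was exploited by Le Balc'h [12]. Our product of the norms of $y^+$ and $y^-$ is modeled on the two-phase functional of Alt, Caffarelli, and Friedman [1].

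Rapid decay through increasing frequencies goes back to Meshkov [13], whose complex-valued example was applied to the observability of parabolic systems in [7]. From Filonov and Krymskii [10] we take the idea of joining real waves with nonparallel directions under a common envelope. Periodic eigenvalue problems with a large potential are studied in [6]. To our knowledge, the threshold (1.5) has not been connected with detectability before.

Section 2 contains the sufficient conditions, Section 3 the counterexample, and Section 4 the consequences for (P).

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $Q_T=\Omega\times(0,T)$, and

$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):\partial_ty\in L^2(0,T;H^1(\Omega)^*)\},\qquad 0<T\le\infty.$$

Positive constants denoted by $C$ or $c$ may change from line to line.

## 2. Sufficient conditions for detectability.

For every right hand side $h\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$, equation (1.1) has a unique solution that belongs to $W(0,T)\cap L^\infty(Q_T)$ for all $T<\infty$; see [4, Section 2]. This covers $h=g+u\chi_\omega$ with $u\in\mathcal U_{ad}$.

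**DEFINITION 2.1.** *We call $f$ detectable from $\omega_s$ if, for all such $h$ and all $y_0\in L^\infty(\Omega)$, the property $y_{|Q_s}\in L^2(Q_s)$ implies $y\in W(0,\infty)\cap L^\infty(Q)$.*

In this section $y$ is a solution with $y_{|Q_s}\in L^2(Q_s)$. We set

$$\mathcal D(s,t)=\Big(\int_s^t\big(\|y(\tau)\|^2_{L^2(\omega_s)}+\|h(\tau)\|^2\big)\,d\tau\Big)^{1/2},$$

so that $\mathcal D(0,\infty)<\infty$. We also put $V=\int_0^1\partial_yf(\cdot,\cdot,\theta y)\,d\theta\ge-\Lambda_f$, so that $f(\cdot,\cdot,y)=Vy$.

The semigroup $e^{-t\mathcal A}$ and its adjoint are positive contractions on $L^2(\Omega)$ and preserve constants. They map $L^2(\Omega)$ into $L^\infty(\Omega)$ with norm at most $C(1+t^{-n/4})$; see [15, Chapters 4 and 6]. Comparing $|y|$ with the solution for the potential $-\Lambda_f$ and the right hand side $|h|$, we get

$$\|y\|_{L^\infty(\Omega\times(s+1,s+2))}\le C\big(\|y(s)\|+\|h\|_{L^p(0,\infty;L^2(\Omega))}\big)\quad\forall s\ge0.\tag{2.1}$$

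By Poincaré's inequality and the smoothing estimates, for $t\ge2$ the function $e^{-t\mathcal A}v$ differs from the mean of $v$ by at most $Ce^{-ct}\|v\|_{L^1(\Omega)}$. Hence there is $\tau_0>0$ such that

$$e^{-t\mathcal A}v\ge\frac{\|v\|_{L^1(\Omega)}}{2|\Omega|}\quad\forall t\ge\tau_0,\ \forall v\ge0.\tag{2.2}$$

**LEMMA 2.2.** *Suppose that for some $s_0\ge0$ and $m,m'>0$,*

$$\|y(s+m)\|\le\tfrac12\|y(s)\|+C\,\mathcal D(s,s+m')\quad\forall s\ge s_0.$$

*Then $y\in W(0,\infty)\cap L^\infty(Q)$.*

*Proof.* Take the norms of $L^2(s_0,S)$ and $L^\infty(s_0,S)$ in $s$, absorb the term with the factor $\frac12$, and let $S\to\infty$. This gives $y\in L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))$. By (2.1), $y\in L^\infty(Q)$. Then (1.3) shows that $\partial_ty+\mathcal Ay+y\in L^2(Q)$, and the coercivity of $\mathcal A+I$ yields $y\in W(0,\infty)$. ∎

**THEOREM 2.3.** *If $\Lambda_f<\Lambda^*$, then $f$ is detectable from $\omega_s$.*

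*Proof.* Fix $\sigma>0$ with $\Lambda_f+\sigma<\Lambda^*$. The proof has four steps.

*Step I - There is $\kappa>0$ such that every $z\in H^1(\Omega)$ with $z^\pm\ne0$ satisfies*

$$\sum_\pm\Big(R(z^\pm)+\kappa\frac{\|z^\pm\|^2_{L^2(\omega_s)}}{\|z^\pm\|^2}\Big)\ge2\Lambda_f+2\sigma.\tag{2.3}$$

Otherwise, let $z_j$ violate (2.3) with $\kappa=j$. The functions $z_j^\pm/\|z_j^\pm\|$ are bounded in $H^1(\Omega)$. Along a subsequence they converge, weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$, to nonnegative $v,w\in H_s$ with $\|v\|=\|w\|=1$ and $vw=0$. Lower semicontinuity gives $R(v)+R(w)\le2\Lambda_f+2\sigma$. This contradicts (1.5) for $z=v-w$.

*Step II - Decay while both signs are present.* Put $P=\|y^+\|$ and $N=\|y^-\|$. Testing the equation with $y^+$ gives

$$\tfrac12(P^2)'+\langle\mathcal Ay^+,y^+\rangle\le\Lambda_fP^2+\|h\|P,\tag{2.4}$$

and the same holds for $N$ and $y^-$. For $\varepsilon>0$ define

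$$P_\varepsilon=\max\{P,\varepsilon\},\qquad N_\varepsilon=\max\{N,\varepsilon\},\qquad\mathcal E=P_\varepsilon N_\varepsilon.$$

Let $\ell=\tau_0+3$, and fix $\delta\in(0,1)$ with $\kappa\delta^2+2\delta\le\sigma$. In this step and the next we assume that $\mathcal D(t,t+\ell)\le\delta\varepsilon$. Constants do not depend on $t$ or $\varepsilon$.

From (2.4) we have $(\log P_\varepsilon)'\le\Lambda_f+\|h\|/\varepsilon$. With $\gamma=\exp(\Lambda_f\ell+\sqrt\ell)$ it follows that

$$P_\varepsilon(s')\le\gamma P_\varepsilon(s),\qquad N_\varepsilon(s')\le\gamma N_\varepsilon(s)\qquad\text{for }t\le s\le s'\le t+\ell.\tag{2.5}$$

If $\min\{P,N\}>\varepsilon$ throughout $[t,t+1]$, then (2.3) and (2.4) give on this interval

$$(\log\mathcal E)'\le-2\sigma+\kappa\varepsilon^{-2}\|y\|^2_{L^2(\omega_s)}+2\varepsilon^{-1}\|h\|.$$

Hence $\mathcal E(t+1)\le e^{-\sigma}\mathcal E(t)$.

*Step III - Decay when one sign is almost absent.* Suppose that $N(s)\le\varepsilon$ for some $s\in[t,t+1]$. The case $P(s)\le\varepsilon$ is symmetric. By (2.5), $N\le\gamma\varepsilon$ on $[s,t+\ell]$.

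For $\tau\in[s,s+1]$ let $z$ solve

$$\partial_tz+\mathcal Az+C_{f,1}z=-|h|-(C_{f,1}+\Lambda_f)y^-,\qquad z(\tau)=\min\{y(\tau),1\}.$$

Then $z\le1$. Where $z>y$ we therefore have $y<1$, and there the right hand side above does not exceed $h-f(\cdot,\cdot,y)+C_{f,1}y$. Testing the difference of the two equations with $(z-y)^+$ shows that $z\le y$.

Duhamel's formula and (2.2) now give, for $\tau'\in[t+\ell-1,t+\ell]$,

$$y(\tau')\ge c\,\|\min\{y^+(\tau),1\}\|_{L^1(\Omega)}-w(\tau')\qquad\text{with }\|w(\tau')\|\le C\varepsilon.$$

Integrating over $\omega_s\times(t+\ell-1,t+\ell)$ we obtain

$$\|\min\{y^+(\tau),1\}\|_{L^1(\Omega)}\le C\varepsilon\quad\forall\tau\in[s,s+1].$$

Let $1\le\lambda\le1/\varepsilon$ and $v=(y(\tau)-\lambda\varepsilon)^+$. The set $\{v>0\}$ has measure at most $C/\lambda$. The embedding $H^1(\Omega)\subset L^4(\Omega)$ then yields, for almost all $\tau\in[s,s+1]$,

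$$\|v\|^2\le C\lambda^{-1/2}\big(\|v\|^2+\langle\mathcal Ay^+,y^+\rangle\big),\qquad P^2\le2\|v\|^2+2|\Omega|\lambda^2\varepsilon^2.$$

Choose $B$ with $\gamma^2e^{\Lambda_f+1-B}\le\frac12$. Then fix $\lambda$ so large that these two inequalities imply $\langle\mathcal Ay^+,y^+\rangle\ge BP^2-C\varepsilon^2$ for all $\varepsilon\le\varepsilon_0:=1/\lambda$. Inserting this in (2.4) gives $P(s+1)\le e^{\Lambda_f+1-B}P(s)+C\varepsilon$. By (2.5),

$$\mathcal E(s+1)\le\gamma\varepsilon\big(\gamma e^{\Lambda_f+1-B}P_\varepsilon(t)+C\varepsilon\big)\le\tfrac12\mathcal E(t)+C\varepsilon^2.$$

*Step IV - Conclusion.* Put $\theta=\max\{e^{-\sigma},\frac12\}$. In both cases there is $t'\in[t+1,t+2]$ with $\mathcal E(t')\le\theta\mathcal E(t)+C\varepsilon^2$. We iterate this inequality and use (2.5) and

$$\varepsilon\|y\|/\sqrt2\le\mathcal E\le\|y\|^2+\varepsilon^2.$$

The result is that, whenever $s\le t$, $\varepsilon\le\varepsilon_0$, and $\mathcal D(s,t+\ell)\le\delta\varepsilon$,

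$$\|y(t)\|\le C\theta^{(t-s)/2}\varepsilon^{-1}\|y(s)\|^2+C\varepsilon.\tag{2.6}$$

Given $\varepsilon\le\varepsilon_0$, choose $s$ with $\mathcal D(s,\infty)\le\delta\varepsilon$ and let $t\to\infty$. This shows that $\|y(t)\|\to0$.

Next take $t=s+m$ and $\varepsilon=\theta^{m/4}\|y(s)\|+\mathcal D(s,s+m+\ell)/\delta$, which is at most $\varepsilon_0$ for large $s$. Then (2.6) gives

$$\|y(s+m)\|\le C\theta^{m/4}\|y(s)\|+C\,\mathcal D(s,s+m+\ell),$$

with $C$ independent of $m$. If $\varepsilon=0$, the same inequality holds by uniqueness. For $m$ large, Lemma 2.2 applies. ∎

For the Laplacian, two subclasses of nonlinearities need no bound on $\Lambda_f$.

**THEOREM 2.4.** *Let $A=-\Delta$, let $\Gamma$ be of class $C^2$, and let $\omega_s$ have interior points. Then $f$ is detectable from $\omega_s$ in each of the following cases.*

1. *$f(x,t,y)=o(|y|\log^{3/2}|y|)$ as $|y|\to\infty$, uniformly in $(x,t)$.*
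2. *$f$ does not depend on $(x,t)$.*

*Proof.* By [8, Theorem 2], see also [12, Remark 4.6], solutions of the Neumann problem for $\partial_tz-\Delta z+Vz=0$ with $|V|\le B$ satisfy

$$\|z(T)\|\le\exp\big(C(1+T^{-1}+TB+B^{2/3})\big)\,\|z\|_{L^2(\omega_s\times(0,T))}.$$

Let $B(s)=1+\|V\|_{L^\infty(\Omega\times(s+1,s+2))}$ and $T=B(s)^{-1/3}$. On $(s+2-T,s+2)$, subtract from $y$ the solution of the linear equation with potential $V$, right hand side $h$, and zero initial value. Since $V\ge-\Lambda_f$, the norm of that solution in $L^2(\Omega)$ is at most $e^{\Lambda_f}\mathcal D(s,s+2)$. The inequality above, applied to the difference, gives

$$\|y(s+2)\|\le e^{CB(s)^{2/3}}\mathcal D(s,s+2).\tag{2.7}$$

By Lemma 2.2 it suffices to prove that $V$ is bounded.

In the first case, (2.1) implies $e^{CB(s)^{2/3}}\le C(1+\|y(s)\|)^{1/2}$. Then (2.7) shows that $\|y(s)\|$ is bounded. Hence $y$ and $V$ are bounded.

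In the second case, let $w$ solve the Neumann problem $\partial_tw-\Delta w+w=|h|$, $w(0)=0$. The smoothing estimate gives $0\le w\le w_\infty$ for some constant $w_\infty$. If $f$ is bounded above on $(0,\infty)$, then $V$ is bounded on $\{y\ge0\}$. Otherwise, there is $M\ge\|y_0\|_{L^\infty(\Omega)}$ with $f(M)\ge(\Lambda_f+1)w_\infty$. By (1.2), $M+w$ is a supersolution. Thus $y\le M+w_\infty$, and again $V$ is bounded on $\{y\ge0\}$. The set $\{y\le0\}$ is treated in the same way. ∎

## 3. A growing state with a decaying observation.

Throughout this section we assume (H) and write

$$L=\partial_t-\Delta,\qquad\Psi(s)=s\log^{3/2}(e+s^2).$$

**THEOREM 3.1.** *Assume (H) and let $\Lambda>\Lambda^*$. There exist a nonnegative $c\in L^\infty(Q)$, $y_0\in C(\bar\Omega)$, and $C,\sigma>0$ such that the solution of*

$$Ly+c(x,t)\Psi(y)-\Lambda y=0\ \text{ in }Q,\qquad\partial_ny=0,\qquad y(0)=y_0\tag{3.1}$$

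*satisfies*

$$\|y(t)\|\ge C^{-1}e^{\sigma t}\quad\text{and}\quad\|y(t)\|_{L^\infty(\omega_s)}\le Ce^{-\sigma t}\qquad\forall t\ge0.$$

*In particular, $f=c\Psi(y)-\Lambda y$ satisfies (1.2) and (1.3) with $\Lambda_f=\Lambda$ and is not detectable from $\omega_s$.*

Since $\Psi(s)/(s+s^3)$ is positive and bounded, the same $y$ is also a counterexample for a cubic nonlinearity $\tilde c(x,t)(y+y^3)-\Lambda y$ with $\tilde c$ bounded and nonnegative.

We first reduce the theorem to two differential inequalities. These are then solved near $\omega_s$ and away from $\omega_s$, and the two pieces are joined.

### 3.1. Two auxiliary results.

Let $\mathcal W$ be the set of functions that belong to $W_s^{2,1}(Q_T)$ for all $s,T<\infty$ and satisfy the homogeneous Neumann condition.

**LEMMA 3.2.** *Let $z_+,z_-\in\mathcal W$ with $z_++z_-<0$ in $\bar Q$. Suppose that both functions satisfy*

$$Lz\le\Lambda z^++C\Psi(z^-)\quad\text{a.e. in }Q.\tag{3.2}$$

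*Then there are a nonnegative $c\in L^\infty(Q)$ and a solution of (3.1), with $y_0=z_+(0)$, such that $z_+\le y\le-z_-$.*

*Proof.* With $C'=C+\Lambda$, inequality (3.2) gives $(L-\Lambda)z\le C'\Psi(z^-)$. Let $\vartheta(x,t,s)$ be the projection of $(s-z_+)/(-z_--z_+)$ onto $[0,1]$, and set

$$F(x,t,s)=C'\big[\vartheta\Psi(s^+)-(1-\vartheta)\Psi(s^-)\big].$$

This function is locally Lipschitz in $s$, uniformly on each $Q_T$, and $sF\ge0$. Hence the Neumann problem $Ly-\Lambda y+F(x,t,y)=0$, $y(0)=z_+(0)$, has a global solution.

By construction $z_+$ is a subsolution and $-z_-$ is a supersolution, so $z_+\le y\le-z_-$. Finally $F(x,t,y)=c\Psi(y)$, where $c=C'\vartheta(x,t,y)$ on $\{y\ge0\}$ and $c=C'(1-\vartheta(x,t,y))$ elsewhere. ∎

The next lemma provides a barrier near the zero set of an oscillating function. The zero set may have singular points. We denote by $D^j$ the tensor of spatial derivatives of order $j$.

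**LEMMA 3.3.** *Let $\kappa\ge1$, $w>0$, and $\Theta$ be smooth functions on a space-time region, and put $\Theta_j=\kappa^{-j}D^j\Theta$. Assume that for some $J\ge1$ and $C,c_0>0$,*

$$|D^j\Theta|\le C\kappa^j,\qquad|\partial_tD^j\Theta|\le C\kappa^{j+2}\qquad(0\le j\le J+2),\tag{3.3}$$

$$|\nabla v|\le C\kappa v,\qquad|\partial_tv|+|\Delta v|\le C\kappa^2v\qquad(v=\kappa\text{ and }v=w),\tag{3.4}$$

$$\sum_{j=0}^J|\Theta_j|^2\ge c_0.\tag{3.5}$$

*Then there are positive constants $\theta,C',\gamma,\gamma_0,\dots,\gamma_{J-1}$, depending only on $n,J,C,c_0$, such that $b=\gamma w\exp\big(-\sum_{j<J}\gamma_j|\Theta_j|^2\big)$ satisfies*

$$\kappa^2b+\kappa|\nabla b|+|Lb|\le C'\kappa^2w,\qquad\text{and}\qquad Lb\ge\kappa^2w\ \text{ where }|\Theta|\le\theta.$$

*Proof.* We have $\nabla\Theta_j=\kappa\Theta_{j+1}-j\kappa^{-1}\nabla\kappa\otimes\Theta_j$. From (3.3) and (3.4) we get, for $j<J$,

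$$|\nabla\Theta_j|\le C\kappa,\qquad|L\Theta_j|\le C\kappa^2,\qquad2|\nabla\Theta_j|^2\ge\kappa^2\big(|\Theta_{j+1}|^2-C|\Theta_j|^2\big).$$

Let $H=\sum_{j<J}\gamma_j|\Theta_j|^2$ with $\gamma_j\ge1$. Then

$$LH=2\sum_{j<J}\gamma_j\big(\Theta_j\cdot L\Theta_j-|\nabla\Theta_j|^2\big),\qquad|\nabla H|\le C\kappa\sum_{j<J}\gamma_j|\Theta_j|.$$

By Young's inequality, with $C_1$ independent of the $\gamma_j$,

$$\frac{L(we^{-H})}{we^{-H}}=\frac{Lw}w-LH-|\nabla H|^2+2\frac{\nabla w}w\cdot\nabla H\ge\kappa^2\Big[\sum_{j<J}\big(\gamma_j|\Theta_{j+1}|^2-C_1\gamma_j^2|\Theta_j|^2\big)-C_1\Big].$$

Take $\lambda\ge1$ with $\lambda c_0\ge C_1+2$. Set $\gamma_{J-1}=\lambda$ and, recursively, $\gamma_{j-1}=C_1\gamma_j^2+\lambda$. By (3.5), the bracket is at least $2-(\lambda+C_1\gamma_0^2)\Theta^2$. It is therefore at least $1$ for $|\Theta|\le\theta:=(\lambda+C_1\gamma_0^2)^{-1/2}$.

By (3.3), $H$ is bounded by a constant $H_*$, and we take $\gamma=e^{H_*}$. The upper bounds follow from the same identities. ∎

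### 3.2. Construction near the observation set.

Fix $\Lambda'\in(\Lambda^*,\Lambda)$ and $z\in H_s$ with $R(z^+)+R(z^-)<2\Lambda'$. Smooth functions vanishing near $\bar\omega_s$ are dense in $H_s$, and $z\mapsto z^\pm$ is continuous in $H^1(\Omega)$. So we may assume that $z$ is such a function.

The strict inequality persists for $(\pm z-\varepsilon)^+$ if $\varepsilon$ is small. Each of these two functions has a component of its positivity set on which its Rayleigh quotient is no larger. We thus obtain nonnegative Lipschitz functions $v_1,v_2$ with

$$\|v_1\|=\|v_2\|=1,\qquad R(v_1)+R(v_2)<2\Lambda',\tag{3.6}$$

whose supports $D_1,D_2\subset\bar\Omega\setminus\bar\omega_s$ are compact, connected, and disjoint.

Let $r(x)$ be the signed distance to $\partial\omega_s$, positive outside $\omega_s$. Choose $d\in(0,1]$ so small that $\{0\le r\le11d\}$ is a smooth collar contained in $\Omega\setminus(D_1\cup D_2)$. Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. We put

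$$\zeta_j=\zeta(r/d-j),$$

so that $\zeta_j$ rises from $0$ to $1$ in the layer $jd\le r\le(j+1)d$.

**LEMMA 3.4.** *There are $K\ge3$ and $C$ with the following property. Let $k(t)=k_0+\mu t$, where $k_0\ge K^{12}$ and $0\le\mu\le1$. Then there exist smooth functions $E>0$, $b>0$, and $\Theta\in[-1,1]$ on $\{0\le r\le9d\}\times[0,\infty)$ such that, with $Z_\pm=\pm E\Theta-b$:*

1. *$LZ_\pm\le-E$ where $\pm\Theta\ge-1/K$, and $|LZ_\pm|\le C\Psi(E)$ everywhere.*
2. *$|Z_\pm|+|\nabla Z_\pm|+|LZ_\pm|\le Cke^{-kd/2}$ for $r\le d$.*
3. *For $r\ge7d$,*
$$E=\rho(t)E_0(x),\qquad b=\rho(t)b_0(x,t),\qquad\Theta=\cos(\kappa_1r+2\pi t/T_0),$$
*where $\rho\ge e^{kd/2}$ and $|\rho'|\le C\mu\rho$. The constants $\kappa_1,T_0>0$, the function $E_0$, and the $T_0$-periodic function $b_0$ do not depend on $k_0$ or $\mu$.*

*Proof.* The number $K$ is large. Until it is fixed in Step IV, constants are independent of $K$, $k_0$, and $\mu$.

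*Step I - The scales.* Choose $\varphi\in C^\infty(\mathbb R)$ with $\varphi'>0$, $\varphi(\xi)=\xi^{-2}$ for $\xi\le-1$, and $\varphi(\xi)=\xi$ for $\xi\ge2$. With $\xi=k^{1/3}(1-K^{-4}-\zeta_5)$ define

$$\kappa=k^{2/3}\varphi(\xi),\qquad\eta=(k\varphi'(\xi))^{1/2},\qquad M=1+\zeta_3^2\kappa\eta,\qquad m=\frac{KM}{4\kappa}.$$

The function $\kappa$ will be the local frequency, $1/\eta$ the size of a wave packet, and $M$ the size of the errors. Outside the layer $5d<r<6d$ we have

$$\kappa=(1-K^{-4})k,\ \ \eta^2=k\quad(r\le5d),\qquad\quad\kappa=K^8,\ \ \eta^2=2K^{12}\quad(r\ge6d).\tag{3.7}$$

The quotient $\varphi/\varphi'$ is comparable to $1+|\xi|$. Moreover, $\varphi'\le C\min\{1,\varphi^{3/2}\}$ and $|\varphi^{(j)}|\le C_j\varphi\,(1+|\xi|)^{-j}$. Since $|\xi|\le k^{1/3}$, it follows that

$$K^8\le\kappa\le k,\qquad c\kappa\le\eta^2\le C\min\{k,\kappa^{3/2}\},\tag{3.8}$$

and, for $v\in\{\kappa,\eta\}$ and $j=1,2$,

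$$|\partial_r^jv|\le C(\eta^2/\kappa)^jv,\qquad|\partial_tv|\le C\mu v/k.$$

In particular $K^2\eta\le C\kappa$. Using also $2\zeta_3(\kappa\eta)^{1/2}\le M$, we obtain

$$
\begin{gathered}
m\le C\kappa/K,\qquad m^2\le CM,\qquad|\partial_r\kappa|+|\partial_rm|\le C\eta^2,\qquad|\partial_t\kappa|+|\partial_tm|\le C\mu,\\
|\partial_r^jM|\le C\kappa^jM\ \ (j=1,2),\qquad|\partial_tM|\le CM,\qquad|\partial_rm|\le CK\zeta_3\eta\le CM\ \text{ for }r\le5d.
\end{gathered}\tag{3.9}
$$

*Step II - An approximate solution.* Let $a>0$ solve $2\nabla r\cdot\nabla a+a\Delta r=0$ in the collar, with $a=1$ on $\partial\omega_s$. Put

$$\Phi=\int_{2d}^r(\kappa+m)\,dr,\qquad E=ae^\Phi.$$

By (3.9), $|\partial_t\Phi|\le C\mu$ and $|D^2\Phi|+|\partial_t\nabla\Phi|\le C\eta^2$.

Where $\kappa$ does not depend on $r$, we use a wave that travels towards $\omega_s$. Its phase is

$$\psi=\int_0^r(\kappa-m)\,dr+\int_0^t2\kappa^2\,dt\quad(r\le5d),\qquad\psi=(\kappa-m)r+2\kappa^2t\quad(r\ge6d).$$

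We have $(\partial_r\Phi+i\partial_r\psi)^2=KM+2i(\kappa^2-m^2)$ and $\partial_t\psi=2\kappa^2+O(1)$. The equation for $a$ and (3.9) then give

$$\frac{L(Ee^{i\psi})}{Ee^{i\psi}}=-KM+2im^2-(1-i)\partial_rm+O(1)=-KM+O(M).\tag{3.10}$$

In the region $4d\le r\le7d$ we use wave packets. The function $1/\eta$ is Lipschitz in $(x,t)$, uniformly in the parameters. The Whitney construction [11, Section 1.4] therefore provides a smooth partition of unity $\{\chi_l\}$ on this region with the following properties:

- $\chi_l\ge0$ is supported in a space-time ball $B_l$ with center $P_l$ and radius $c/\eta(P_l)$;
- on $B_l$, $\eta$ is comparable to $\eta(P_l)$, and the derivatives of $\chi_l$ of order $j$ are $O(\eta^j)$;
- each ball meets at most $N$ others, with $N$ independent of the parameters.

Since $n\ge2$, we can choose unit vectors $e_l$, one after the other, such that

$$|e_l\pm\nabla r(P_l)|\ge c,\qquad|e_l\pm e_{l'}|\ge c\quad\text{if }l'\ne l\text{ and }B_l\cap B_{l'}\ne\emptyset.\tag{3.11}$$

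Set $\xi_l=(\kappa-m)(P_l)e_l$ and $\psi_l=\xi_l\cdot x+2t\,\xi_l\cdot\nabla\Phi(P_l)$. On $B_l$ the functions $\kappa$ and $m$ vary by $O(\eta)$, and $\nabla\log E=\nabla\Phi(P_l)+O(\eta)$. Since $KM=4\kappa m$, we find on $B_l$

$$\frac{L(Ee^{i\psi_l})}{Ee^{i\psi_l}}=|\xi_l|^2-|\nabla\Phi(P_l)|^2+O(\kappa\eta)=-KM+O(\kappa\eta).\tag{3.12}$$

Now define

$$\Theta=(1-\zeta_4+\zeta_6)\cos\psi+(\zeta_4-\zeta_6)\sum_l\chi_l\cos\psi_l.$$

The first coefficient vanishes where $\psi$ is undefined. Derivatives of the cutoff functions contribute $O(\kappa\eta E)$ to $L(E\Theta)$. They occur only for $r\ge4d$, where $\kappa\eta\le M$. Hence (3.10) and (3.12) yield

$$|L(E\Theta)+KME\Theta|\le C_0ME.\tag{3.13}$$

*Step III - Lemma 3.3 applies with $w=ME/\kappa^2$.* Estimate (3.4) follows from Step I and the bounds for $\Phi$. Where $\psi$ is defined, (3.7) shows that each $D^j\psi$ with $j\ge1$, and its time derivative, is $O(\kappa)$. The phases $\psi_l$ are linear, and $\eta\le C\kappa$. This gives (3.3) for every fixed $J$.

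To verify (3.5), fix a point and put $J=2N+3$. For $j\le J$, the value of $\Theta_j$ at this point differs by $O(1/K)$ from $D^j\mathcal T(0)$, where

$$\mathcal T(X)=\sum_lA_l\cos(e_l\cdot X+\vartheta_l),\qquad A_l\ge0,\qquad\sum_lA_l=1.$$

The sum has at most $N+2$ terms, one of which may have the direction $\nabla r$. By (3.11), the points $\pm e_l$ in this sum are uniformly separated when $K$ is large.

Label the terms so that $A_1\ge1/(N+2)$. A product of affine functions gives a polynomial $\Pi$, of degree at most $J$ and with uniformly bounded coefficients, that equals $1$ at $e_1$ and vanishes at all the other points $\pm e_l$. Then

$$|\Pi(-i\nabla)\mathcal T(0)|=A_1/2.$$

This proves (3.5) for large $K$, with $c_0$ independent of the parameters.

*Step IV - Conclusion.* Let $b$ be the barrier of Lemma 3.3 multiplied by $C_0+2$. Then $|Lb|\le C_1ME$ everywhere, and $Lb\ge(C_0+2)ME$ where $|\Theta|\le\theta$. By (3.13),

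$$LZ_\pm\le ME(C_0\mp K\Theta)-Lb.$$

Fix $K$ so large that also $K\theta\ge C_0+C_1+1$. The right hand side is then at most $-ME$, both where $\pm\Theta\ge\theta$ and where $-1/K\le\pm\Theta\le\theta$. Moreover, $|LZ_\pm|\le CME$ everywhere.

For $r\le3d$ we have $M=1$. For $r\ge3d$ we have $\Phi\ge kd/2$ and, by (3.8), $M\le Ck^{3/2}$. Thus $ME\le C\Psi(E)$, which proves the first assertion.

The second assertion follows because $\Phi\le-kd/2$ for $r\le d$. For the third, take $\rho(t)=e^{\Phi(7d,t)}$ and use (3.7) and the explicit form of $b$. ∎

### 3.3. Construction away from the observation set.

The waves of Lemma 3.4 must be supplied from outside, with both signs. This is where (3.6) is used. In this subsection $\Theta=\cos(\kappa_1r+2\pi t/T_0)$ for all $t\in\mathbb R$.

**LEMMA 3.5.** *Let $\alpha'\in(0,1)$, $K_1\ge1$, and $F_\pm=\{(x,t):8d\le r\le9d,\ \pm\Theta\ge\alpha'\}$. There exist closed sets $G_\pm\subset(D_1\cup D_2)\times\mathbb R$ and nonnegative, time-periodic $q_\pm\in\mathcal W$, with disjoint supports and bounded $Lq_\pm$, such that:*

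1. *On the support of $q_\pm$ we have $r>7d$, and also $\pm\Theta>0$ wherever $r\le9d$.*
2. *$q_\pm\ge2$ on $F_\pm$ and on a line $\{x_\pm\}\times\mathbb R$ with $r(x_\pm)=10d$.*
3. *$Lq_\pm\le\Lambda q_\pm-\Lambda-1$ a.e. in $G_\pm$, and $Lq_\pm\le-K_1q_\pm$ a.e. elsewhere.*

*Proof.* *Step I - Two disjoint space-time sets.* Let $T_1\ge4$ be a multiple of $T_0$, and let $T=2T_1$. On the time interval $[jT_1+1,(j+1)T_1]$, the sections of $(G_+,G_-)$ are $(D_1,D_2)$ for even $j$ and $(D_2,D_1)$ for odd $j$. In the gaps $(jT_1,jT_1+1)$ they are empty.

Choose disjoint finite sets $X_\pm\subset\{r=10d\}$, each containing one point of every component of this hypersurface. Let $I_\pm$ be the union of the normal segments from $X_\pm$ to $\{r=9d\}$. Choose also $x_i\in D_i\cap\Omega$ for $i=1,2$.

By (H), the set $\Omega\cap\{r>10d\}$ is connected, and it stays connected when a point is removed. Hence there is a finite union of arcs $\gamma_i^\pm$ that joins $x_i$ to every point of $X_\pm$, avoids $x_{3-i}$, and lies in $\Omega\cap\{r>10d\}$ except for its endpoints in $X_\pm$.

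Let $S_\pm$ be the union of

$$G_\pm,\qquad F_\pm,\qquad X_\pm\times\mathbb R,\qquad I_\pm\times\{t:\pm\Theta_{|r=9d}\ge\alpha'\},$$

and of connections across the gaps. In the gap $[0,1]$ these connections are

$$
\begin{aligned}
&\text{for }S_+:&&\{x_2\}\times[0,\tfrac15],&&\gamma_2^+\times\{\tfrac15\},&&\gamma_1^+\times\{\tfrac35\},&&\{x_1\}\times[\tfrac35,1],\\
&\text{for }S_-:&&\{x_1\}\times[0,\tfrac25],&&\gamma_1^-\times\{\tfrac25\},&&\gamma_2^-\times\{\tfrac45\},&&\{x_2\}\times[\tfrac45,1].
\end{aligned}
$$

In the gap $[T_1,T_1+1]$ we use their translates with the indices $1$ and $2$ exchanged, and we extend with period $T$.

The sets $S_\pm$ are closed and disjoint. Choose $\delta>0$, independent of $T_1$, so small that their closed $2\delta$-neighborhoods in $\bar\Omega\times\mathbb R$ are disjoint and have the property required of the supports in assertion 1. We construct $q_+$; the construction of $q_-$ is the same.

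Let $O$ be the open $\delta$-neighborhood of $S_+$. We shall use the parabolic Harnack inequality and the local boundedness of subsolutions [14]. By reflection, both hold up to the smooth Neumann boundary.

Write $P\prec P'$ if $P'$ is strictly later than $P$ and is reached from $P$ by a curve in $O$ along which $t$ does not decrease. Since $O$ is open, the curve can be tilted so that $t$ increases strictly. A Harnack chain then bounds the supremum of a positive solution near $P$ by a constant times its infimum near $P'$. The constant depends on the potential only through a bound for it in $O$.

Two reachability properties follow from the construction.

- Across each gap, every point of the earlier component of $G_+$ precedes every point of the later one. The connecting curve passes through $X_+$.
- If $P\in G_+$ and $P'\in S_+$, then $P-(0,jT)\prec P'$ for all large $j$. To reach a point of $F_+$, go from $X_+$ along $I_+$ and then along $\{r=9d\}$ at a fixed time. Then move inward along a normal, keeping $\kappa_1r+2\pi t/T_0$ constant.

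*Step II - A Floquet solution that does not decay.* For $\beta>0$ set

$$V_\beta=-\Lambda'\ \text{ in }G_+,\qquad V_\beta=K_1\ \text{ in }O\setminus G_+,\qquad V_\beta=K_1+\beta\ \text{ outside }O.$$

The period map of the Neumann problem for $L+V_\beta$ is compact and strongly positive on $C(\bar\Omega)$. By the Krein–Rutman theorem there is a positive solution $Y$ with $Y(t+T)=e^{\lambda_\beta T}Y(t)$. The maximum principle gives $\lambda_\beta\le\Lambda'$. We claim that $\lambda_\beta\ge0$ for all $\beta$ if $T_1$ is large.

Let $\mathcal H=-\Delta+\hat V$ with Neumann conditions, where $\hat V=-\Lambda'$ in $D_1$ and $\hat V=K_1+\beta$ elsewhere. Then $V_\beta\le\hat V$ for $1\le t\le T_1$. The spectral theorem and Jensen's inequality give

$$(e^{-t\mathcal H}v_1,v_1)_{L^2(\Omega)}\ge e^{(\Lambda'-R(v_1))t}.$$

Since $v_1$ is bounded and supported in $D_1$, comparison yields

$$\max_{D_1}Y(T_1-1)\ge c\,e^{(\Lambda'-R(v_1))(T_1-3)}\min_{D_1}Y(2).$$

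By the first reachability property and compactness,

$$\min_{D_2}Y(T_1+2)\ge c\max_{D_1}Y(T_1-1).$$

These constants depend neither on $\beta$ nor on $T_1$. Indeed, near a gap the set $O$ is a translate of one of two fixed sets, and $V_\beta$ is bounded in $O$ uniformly in $\beta$.

Repeating the argument on the second half of the period, we obtain

$$e^{\lambda_\beta T}\ge c\exp\big((2\Lambda'-R(v_1)-R(v_2))(T_1-3)\big).$$

The claim follows from (3.6). We fix $T_1$ so that it holds for both signs.

*Step III - Truncation.* The function $Y_\beta=e^{-\lambda_\beta t}Y$ is periodic and solves $LY_\beta+(V_\beta+\lambda_\beta)Y_\beta=0$. Normalize it by $\max_{G_+}Y_\beta=1$. The second reachability property, periodicity, and compactness give $Y_\beta\ge c_1>0$ on $S_+$, uniformly in $\beta$.

Integrating the equation over $Q_T$ gives

$$\beta\int_{Q_T\setminus O}Y_\beta\,dx\,dt\le\Lambda'|Q_T|.$$

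Outside $O$ we have $LY_\beta\le0$. Local boundedness therefore shows that $Y_\beta\to0$ uniformly outside the $2\delta$-neighborhood of $S_+$, as $\beta\to\infty$.

Take $\varepsilon>0$ with $3\varepsilon<c_1$ and $2\Lambda\varepsilon<(\Lambda-\Lambda')c_1$. Fix $\beta$ such that $Y_\beta\le\varepsilon$ outside that neighborhood. Let $\phi$ be smooth and convex, with $\phi(s)=0$ for $s\le\varepsilon$ and $\phi(s)=s-2\varepsilon$ for $s\ge3\varepsilon$. Put $q=\phi(Y_\beta)$.

By parabolic regularity, $Y_\beta\in\mathcal W$ and $\nabla Y_\beta$ is bounded. Thus $q\in\mathcal W$, $Lq$ is bounded, and $Lq\le\phi'(Y_\beta)LY_\beta$. Since $\phi(s)\le s\phi'(s)$, we have $Lq\le-K_1q$ outside $G_+$. In $G_+$,

$$Lq\le\Lambda'Y_\beta\le\Lambda q-\big[(\Lambda-\Lambda')c_1-2\Lambda\varepsilon\big].$$

A sufficiently large multiple of $q$ has all the properties required of $q_+$. ∎

### 3.4. Proof of Theorem 3.1.

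With the functions of Lemma 3.4, define for $r\ge7d$

$$w_\pm=(1-\zeta_8)(\pm E_0\Theta-b_0)-\zeta_8,$$

so that $w_\pm=-1$ for $r\ge9d$. Put

$$2\alpha=\min\{1,\min b_0\},\qquad\alpha'=\min\Big\{\frac12,\frac\alpha{\max E_0}\Big\},\qquad K_1=\frac2\alpha\Big(1+\max_\pm\sup|Lw_\pm|\Big).$$

Then

$$w_\pm\le-2\alpha\pm(1-\zeta_8)E_0\Theta.\tag{3.14}$$

Let $q_\pm$ be given by Lemma 3.5. None of these objects depends on $k_0$ or $\mu$. With $\varepsilon(t)=e^{-k(t)d/4}$ we set

$$z_\pm=\zeta_0(1-\zeta_8)Z_\pm-\rho\zeta_8\pm\rho(q_+-q_-)-\varepsilon.$$

These functions belong to $\mathcal W$, and $z_++z_-\le-2\varepsilon$. We verify (3.2) for $z=z_+$, provided that $k_0$ is large and $\mu>0$ is small. The case of $z_-$ is symmetric. Note that $|\varepsilon'|\le\varepsilon/4$.

*Step I - The region $r\le d$.* Here $z=\zeta_0Z_+-\varepsilon$. For large $k_0$, assertion 2 of Lemma 3.4 gives $z\le-\varepsilon/2$ and $Lz\le\varepsilon\le2z^-$.

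*Step II - The region $d\le r\le7d$.* Here $z=E\Theta-b-\varepsilon$. If $\Theta\ge-1/K$ and $E\ge\varepsilon/2$, then $Lz\le-E+\varepsilon/4\le0$. Otherwise $z^-\ge(E+\varepsilon)/K$, and

$$Lz\le C\Psi(E)+\varepsilon\le C\Psi(Kz^-)\le C\Psi(z^-).$$

*Step III - The region $r\ge7d$.* Here $z=\rho\hat z-\varepsilon$ with $\hat z=w_++q_+-q_-$. Both $\hat z$ and $L\hat z$ are bounded. With $c_2=\min\{1,\min E_0\}$ we claim that

$$L\hat z\le\Lambda\hat z^+-c_2\quad\text{a.e. in }\{\hat z\ge-\alpha/2\}.\tag{3.15}$$

On the support of $q_-$, (3.14) and Lemma 3.5 give $\hat z\le-2\alpha$. So $\hat z=w_++q_+$ near every point of the set in (3.15). There are three cases.

- In $G_+$ we have $w_+=-1$, and hence $L\hat z\le\Lambda\hat z-1$.
- Outside $G_+$, if $q_+\ge\alpha/2$, then $L\hat z\le\sup|Lw_+|-K_1\alpha/2\le-1$.
- Outside $G_+$, if $q_+<\alpha/2$, then $w_+>-\alpha$. By (3.14), $r<9d$ and $\Theta\ge\alpha'$. Since $q_+\ge2$ on $F_+$, it follows that $r<8d$. There $\rho w_+=Z_+$, and Lemma 3.4 with $\mu=0$ gives $Lw_+\le-E_0$. Moreover, $Lq_+\le0$.

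This proves (3.15). Now $Lz=\rho L\hat z+\rho'\hat z-\varepsilon'$. Where $\hat z\ge-\alpha/2$ we get

$$Lz\le\Lambda z^++(\Lambda+1)\varepsilon-(c_2-C\mu)\rho\le\Lambda z^+,$$

for small $\mu$ and large $k_0$. Elsewhere $z^-\ge\alpha\rho/2$, so $Lz\le C\rho\le Cz^-$.

*Step IV - Conclusion.* Lemma 3.2 provides a solution of (3.1) with $z_+\le y\le-z_-$. In $\omega_s$ we have $z_\pm=-\varepsilon$, so $|y|\le e^{-kd/4}$ there.

On the line $\{x_+\}\times\mathbb R$ we have $\hat z\ge1$. By uniform continuity, $\hat z\ge\frac12$ on a fixed ball around $x_+$, for all $t$. On this ball $y\ge\rho/2-\varepsilon\ge e^{kd/2}/4$ if $k_0$ is large. The theorem follows with $\sigma=\mu d/4$. ∎

## 4. Existence of solutions and finite horizon approximation.

For $T<\infty$, let $(\mathrm P_T)$ be the problem obtained from (P) by restricting the state equation, the constraint, and the cost to $(0,T)$. Its cost is denoted by $J_T$. It has at least one solution; see [4, Section 5]. The next proof follows that of [4, Theorem 5.1], with detectability in place of (1.4).

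**THEOREM 4.1.** *Suppose that $\mathcal A_{ad}\ne\emptyset$ and that $f$ is detectable from $\omega_s$, as is the case if $\Lambda_f<\Lambda^*$. Then (P) has a solution, and $\min(\mathrm P_T)\to\min(\mathrm P)$ as $T\to\infty$. If $T_j\to\infty$ and $(y_j,u_j)$ solves $(\mathrm P_{T_j})$, then a subsequence of the extensions by zero converges strongly in $L^2(Q_s)\times L^2(Q_\omega)$ to a solution of (P).*

*Proof.* Restrictions of admissible pairs are feasible for $(\mathrm P_{T_j})$. Hence $J_{T_j}(y_j,u_j)\le\inf(\mathrm P)<\infty$, and along a subsequence $u_j\rightharpoonup\bar u\in\mathcal U_{ad}$ in $L^2(Q_\omega)$.

For fixed $T$ and $T_j\ge T$, the states are bounded in $W(0,T)\cap L^\infty(Q_T)$. By compactness and uniqueness they converge in $L^2(Q_T)$ to the state $\bar y$ associated with $\bar u$. Lower semicontinuity gives

$$J(\bar y,\bar u)\le\liminf_{j\to\infty}J_{T_j}(y_j,u_j)\le\limsup_{j\to\infty}J_{T_j}(y_j,u_j)\le\inf(\mathrm P).$$

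In particular $\bar y_{|Q_s}\in L^2(Q_s)$, and detectability yields $(\bar y,\bar u)\in\mathcal A_{ad}$. So this pair is optimal, and all the inequalities are equalities. Weak convergence of $\chi_{(0,T_j)}(y_j-y_d,u_j)$, together with convergence of the costs, implies strong convergence. ∎

Under (H), the bound on $\Lambda_f$ in this theorem cannot be raised, even if the control acts everywhere.

**THEOREM 4.2.** *Assume (H) and let $\Lambda>\Lambda^*$. There is a problem (P) with $\Lambda_f=\Lambda$, $\omega=\Omega$, $g=0$, pointwise bounds on the control, and $\mathcal A_{ad}\ne\emptyset$, with the following property. For every $T$, the unique solution of $(\mathrm P_T)$ is the restriction of one pair $(y^*,0)$, and $\|y^*(t)\|\to\infty$. Moreover, either (P) has no solution or $\min(\mathrm P)>\lim_{T\to\infty}\min(\mathrm P_T)$.*

*Proof.* Take $f$, $y_0$, and the solution $y^*$ from Theorem 3.1, and put $y_d=y^*_{|Q_s}$. This target has the required integrability, since it decays exponentially.

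The function $y=(1-\zeta(t))y^*$ vanishes for $t\ge1$. It solves (1.1) with the bounded control $u=Ly+f(\cdot,\cdot,y)$. Hence $\mathcal A_{ad}\ne\emptyset$ for $K_{ad}=\{v:|v|\le\beta\text{ a.e.}\}$ with $\beta$ large.

Since $J_T(y^*,0)=0$ and $\nu>0$, the pair $(y^*,0)$ is the only solution of $(\mathrm P_T)$. For the same reason, a pair in $\mathcal A_{ad}$ with $J=0$ would equal $(y^*,0)$, which is not admissible. So $\inf(\mathrm P)$ is either positive or not attained. ∎

In this example the stabilizability hypothesis of [4] holds, with a large multiple of the identity as feedback. Of the standing assumptions of that paper, only (1.4) is violated.
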